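# SET-VALUED LIMIT LAWS FOR THE INCREMENTS OF KAPLAN–MEIER PROCESSES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

*The rescaled increments of the Kaplan–Meier process form a random set of functions. For large increments, and for extremely small increments of critical size, this set need not converge, and the known functional laws enclose it between two deterministic sets. In both ranges we find all its almost sure limit points in the Hausdorff metric. We assume regular monotone bandwidths and a continuous positive lifetime density, on a compact interval below the end of follow-up. For large increments and an arbitrary censoring law, a limit point is a Strassen ball with countably many curves attached, subject to one additive constraint. For critical small increments and a continuous censoring law, the limit points are given by series tests. Applications include joint strong laws for the extreme errors of kernel density estimators and a sharp threshold for the effect of censoring atoms.*

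## 1. Statistical motivation and main results

Let $\{X_i\}$ and $\{Y_i\}$ be independent i.i.d. sequences of nonnegative lifetimes and censoring times, with distribution functions $F$ and $G$. The value $Y_i=\infty$ is allowed, so that uncensored samples are included. One observes $Z_i=X_i\wedge Y_i$ and $\delta_i=1_{\{X_i\le Y_i\}}$. Put $H(x)=\mathbb P(Z_1\le x)$ and $H^{(1)}(x)=\mathbb P(Z_1\le x,\delta_1=1)$, with empirical versions $H_n$ and $H_n^{(1)}$. The Kaplan–Meier estimator and process are

$$F_n(x)=1-\prod_{t\le x}\Big(1-\frac{H_n^{(1)}(t)-H_n^{(1)}(t-)}{1-H_n(t-)}\Big),\qquad \alpha_n=n^{1/2}(F_n-F).$$

Fix $0<a'<a<b<b'$ with $H(b')<1$. Conditions (F1) and (F2) are in force throughout, and (F3) only where stated.

- (F1) $F(0)=G(0)=0$.
- (F2) $f=F'$ exists and is continuous and positive on $[a',b']$.
- (F3) $G$ is continuous on $[a',b']$.

Write $\log_2n=\log\log n$. The bandwidths $h_n>0$ will satisfy either (H1)–(H2), the case of *large* increments, or (H3)–(H4), the case of *critical extremely small* increments.

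- (H1) $h_n\downarrow0$ and $nh_n\uparrow$.
- (H2) $\log(1/h_n)/\log_2n\to c\in[0,\infty)$.
- (H3) $h_n\downarrow 0$ and $n^{\alpha}h_n\uparrow$ for some constant $\alpha$.
- (H4) $\log(1/h_n)/\log n\to1+1/k$ for an integer $k\ge1$.

We set

$$\theta=\frac c{c+1},\qquad \ell_n=\log(1/h_n)+\log_2n,\qquad \sigma^2(x)=\frac{f(x)}{1-G(x)},$$

and denote the norm and inner product of $L^2(\mathbb R)$ by $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$.

We begin with density estimation. A *kernel* is a compactly supported function $K$ of bounded variation with $\int K=1$. The normalized random error of the kernel estimator of $f$, and its extremes, are

$$\Delta_n(x)=\Big(\frac{nh_n}{2\ell_n}\Big)^{1/2}\frac1{\sigma(x)|K|_2}\int\frac1{h_n}K\Big(\frac{t-x}{h_n}\Big)\,d(F_n-F)(t),\qquad \Delta_n^\pm=\sup_{a\le x\le b}\pm\Delta_n(x).$$

Deheuvels and Einmahl (2000), cited below as DE, proved under (H1), (H2) and (F3) that each of $\Delta_n^+$ and $\Delta_n^-$ has lower limit $\theta^{1/2}$ and upper limit $1$, almost surely. These constants do not involve $K$, and they do not say whether both errors can be large at the same $n$. That depends on

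$$\rho=\max_{u\in\mathbb R}\Big\{-\int K(s)K(s-u)\,ds\Big\}\Big/|K|_2^2\in[0,1).$$

**Theorem 1.1.** *Assume (H1), (H2) and (F3). Then, almost surely,*

$$\liminf_{n\to\infty}(\Delta_n^++\Delta_n^-)=2\theta^{1/2},\qquad \limsup_{n\to\infty}(\Delta_n^++\Delta_n^-)=\{2(1+\theta\vee\rho)\}^{1/2}.\tag{1.1}$$

*If $\rho\le\theta$, the set of limit points of $(\Delta_n^+,\Delta_n^-)$ is almost surely*

$$\{(p,q):\ p\ge\theta^{1/2},\ q\ge\theta^{1/2},\ p^2+q^2\le1+\theta\}.\tag{1.2}$$

**Remark 1.1.** Nonnegative kernels have $\rho=0$, whereas kernels with vanishing first and second moments have $\rho>0$. The upper limit in (1.1) comes from two distant fluctuations when $\rho<\theta$, and from a single fluctuation when $\rho>\theta$.

Theorem 1.1 follows from a limit law for the whole set of increments. Fix a nondegenerate compact interval $\mathbb I\ni0$. Let $B(\mathbb I)$ be the space of bounded functions on $\mathbb I$, with the sup-norm $\|\cdot\|$. Let $\mathcal S_\eta$ be the Strassen ball of absolutely continuous $l$ with $l(0)=0$ and $\int_{\mathbb I}\dot l^2\le\eta$. Put

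$$\zeta_n(x;s)=\frac{\alpha_n(x+h_ns)-\alpha_n(x)}{\sigma(x)(2h_n\ell_n)^{1/2}},\qquad s\in\mathbb I,$$

$$\mathcal K_n=\{\zeta_n(x;\cdot):a\le x\le b\},\qquad \mathcal G_n=\{(x,\zeta_n(x;\cdot)):a\le x\le b\}.$$

Product spaces carry the sum of the metrics, and $\mathcal D$ denotes the Hausdorff distance. A *limit point* of a sequence of sets is a compact set to which a subsequence converges for $\mathcal D$. The sequence is *relatively compact* if each subsequence has a limit point.

Theorem 1.2 of DE states that, under (H1), (H2) and (F3), $\mathcal K_n$ has limit set $\mathcal S_1$ and minimally covers $\mathcal S_\theta$. In the present terms, the union of the limit points is $\mathcal S_1$ and their intersection is $\mathcal S_\theta$. We ask for the limit points themselves: *which shapes does the random set actually take?*

For $r\ge1$, let $\chi_r(u)=1$ if $u<0$ and $\chi_r(u)=r^{1/2}$ if $u\ge0$. For $\phi\in L^2(\mathbb R)$, define

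$$w_{u,r}\phi(s)=\frac1{\chi_r(u)}\int_u^{u+s}\chi_r(z)\phi(z)\,dz,\qquad s\in\mathbb I.$$

The *orbit* $\mathcal O(\phi)$ is the closure of $\{w_{u,1}\phi:u\in\mathbb R\}$. It is a loop through $0$, traced by sliding the window along $\phi$.

Let $\mathcal P$ consist of $a$, $b$ and the atoms of $G$ in $(a,b)$, and put

$$r(t)=\frac{1-G(t-)}{1-G(t)}.$$

Set $U_a=[0,\infty)$, $U_b=(-\infty,0]$, and $U_t=\mathbb R$ for the other $t\in\mathcal P$. The *pinned orbit* $\mathcal O_t(\psi)$ is the closure of $\{w_{u,r(t)}\psi:u\in U_t\}$.

A *configuration* $\Phi$ consists of a countable, possibly void, family of pairs $(x_i,\phi_i)\in[a,b]\times L^2(\mathbb R)$, and of one $\psi_t\in L^2(\mathbb R)$ for each $t\in\mathcal P$. Its *cost* and its associated set are

$$J(\Phi)=(c+1)\Big\{\sum_i(|\phi_i|_2^2-\theta)_++\sum_{t\in\mathcal P}|\psi_t|_2^2\Big\},$$

$$\mathbb A(\Phi)=([a,b]\times\mathcal S_\theta)\ \cup\ \bigcup_i\big(\{x_i\}\times\mathcal O(\phi_i)\big)\ \cup\ \bigcup_{t\in\mathcal P}\big(\{t\}\times\mathcal O_t(\psi_t)\big).$$

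We call $[a,b]\times\mathcal S_\theta$ the *core*. The function $r$ is bounded on $[a,b]$, and

$$\mathcal O(\phi)\subseteq\mathcal S_{|\phi|_2^2},\qquad \mathcal O_t(\psi)\subseteq\mathcal S_{r(t)|\psi|_2^2}.\tag{1.3}$$

Hence, if $J(\Phi)<\infty$, only finitely many orbits leave a given neighborhood of the core, and $\mathbb A(\Phi)$ is compact. For $0<\beta\le1$ and a set $E$ of integers, put

$$\mathfrak A_\beta=\{\mathbb A(\Phi):J(\Phi)\le\beta\},\qquad \mu_\beta(E)=\sum_{n\in E,\,n\ge3}\frac1{n(\log n)^{1-\beta}}.$$

Our main result identifies the limit points and shows that the cost measures how often each is approached.

**Theorem 1.2.** *Assume (H1) and (H2), with $G$ possibly discontinuous. The following statements hold on one event of probability 1.*

*(i) The sequence $\{\mathcal G_n\}$ is relatively compact, and its limit points are exactly the members of $\mathfrak A_1$.*

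*(ii) Let $0<\beta\le1$. For every $\varepsilon>0$,*

$$\mu_\beta\{n:\mathcal D(\mathcal G_n,A)\ge\varepsilon\text{ for all }A\in\mathfrak A_\beta\}<\infty.\tag{1.4}$$

*Moreover, a nonvoid compact set $A$ belongs to $\mathfrak A_\beta$ if and only if*

$$\mu_\beta\{n:\mathcal D(\mathcal G_n,A)<\varepsilon\}=\infty\quad\text{for every }\varepsilon>0.\tag{1.5}$$

**Remark 1.2.** A free fluctuation can occur at about $1/h_n$ places, which explains the discount $\theta$ in its cost. A fluctuation tied to an endpoint or an atom receives no discount. Infinitely many orbits may leave the core in a single limit point.

We now describe the closest earlier work. The constant $\theta$ goes back to Book and Shore (1978), and functional laws for sets of Wiener increments to Révész (1979). Deheuvels and Mason (1992) and Deheuvels (1992) treated the uniform empirical process, and DE built on their results. Later work concerns, among other things, general index classes [Mason (2004)], rates of coverage [Berthet (2005)], typical locations [Varron (2012)] and spacings [Bouzebda and Nessigha (2026)]. We know of no earlier description of the Hausdorff limit points for large increments, even without censoring.

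In extreme value theory, related questions are studied by Mori and Oodaira (1976), who prove an iterated logarithm law for point processes, and by Davis, Mulrow and Resnick (1988) for sample clouds. Large deviations of sample clouds are the subject of arXiv:2612.36001. Our extraction of separated profiles adapts the concentration-compactness method [Lions (1984), Gérard (1998)], which Mukherjee and Varadhan (2016) used for large deviations. The reduction to a uniform empirical process follows DE.

DE prove Hausdorff convergence in all the ranges they consider except two, namely (H2) and (H4). Section 2 answers our question in the second range. Section 3 gives applications, and Section 4 contains the proofs of the theorems.

## 2. Nonstandard set-valued laws for extremely small increments

Assume (H3), (H4) and (F3). For $0\le s\le1$, put

$$\eta_n(x;s)=n(1-G(x))\{F_n(x+h_ns)-F_n(x)\},\qquad \mathcal G_n^{es}=\{(x,\eta_n(x;\cdot)):a\le x\le b\}.$$

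These functions are viewed as distribution functions of finite measures on $[0,1]$, with the Lévy metric. Let $\mathbb L_k$ be the set of distribution functions of sums of at most $k$ unit masses on $[0,1]$. Theorem 2.3(iii) of DE places the set of the $\eta_n(x;\cdot)$ asymptotically between $\mathbb L_k$ and $\mathbb L_{k+1}$. For uncensored data, see Deheuvels (1996).

The position and shape of a group of $k+1$ close observations is a point of

$$\Sigma=\{(x,\mathbf s):a\le x\le b,\ 0\le s_1\le\dots\le s_k\le1\}.$$

Give $\Sigma$ the measure $\Pi(dx\,d\mathbf s)=\{f(x)(1-G(x))\}^{k+1}dx\,d\mathbf s$. With $s_0=0$, define for each closed, possibly void, $C\subseteq\Sigma$,

$$\mathbb A^{es}(C)=([a,b]\times\mathbb L_k)\cup\Big\{\Big(x,\sum_{i=0}^k1_{[u+s_i,\infty)}\Big):(x,\mathbf s)\in C,\ 0\le u\le1-s_k\Big\}.$$

Finally, put $\nu_n=n^{k+1}h_n^k$ and

$$m^*=\sup\Big\{m\in\{0,1,\dots\}:\sum_n\frac{\nu_n^m}n=\infty\Big\},\qquad \lambda^*=\sup\Big\{\lambda\ge0:\sum_n\frac{\exp(-\lambda\nu_n)}n=\infty\Big\},$$

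$$e_n=n\binom{n-1}k\int_a^b\{H^{(1)}(x+h_n)-H^{(1)}(x)\}^k\,dH^{(1)}(x)\sim\Pi(\Sigma)\nu_n.$$

**Theorem 2.1.** *Assume (H3), (H4) and (F3). Almost surely, $\{\mathcal G_n^{es}\}$ is relatively compact, and its limit points are exactly the following sets:*

*(i) the sets $\mathbb A^{es}(C)$ with $C$ closed and nonvoid, $\#C\le m^*$ and $\Pi(\Sigma\setminus C)\le\lambda^*$, where an infinite bound imposes no restriction;*

*(ii) the set $\mathbb A^{es}(\emptyset)$, if and only if*

$$\sum_nn^{-1}(1+e_n)\exp(-e_n)=\infty.\tag{2.1}$$

**Remark 2.1.** (i) It follows that $\mathcal G_n^{es}$ converges almost surely if and only if $m^*=0$ or $\lambda^*=0$. The limits are then $[a,b]\times\mathbb L_k$ and $[a,b]\times\mathbb L_{k+1}$, respectively.

(ii) Let $\gamma>0$. If $\nu_n=(\log n)^{-\gamma}$, the admissible $C$ are those with at most $\lfloor1/\gamma\rfloor$ points. If $\nu_n=\gamma\log_2n$, the admissible nonvoid $C$ are those whose complement has $\Pi$-measure at most $1/\gamma$.

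(iii) Part (ii) of the theorem is an upper class test for a smallest $k$-spacing, and its form is classical. See Devroye (1982) for uniform spacings and Klass (1985) for sample extremes. The description of the shapes in part (i) is the new point.

## 3. Applications

In this section (H1) and (H2) hold.

### 3.1. Introduction

Let $\Psi$ be continuous and positive on $[a,b]$, and let $\Psi_n/\Psi\to1$ uniformly, almost surely. The weighted sets of DE are

$$\mathcal K_n(\Psi_n)=\{\Psi_n(x)^{1/2}\zeta_n(x;\cdot):a\le x\le b\}.$$

The map $(x,l)\mapsto\Psi(x)^{1/2}l$ is uniformly continuous on bounded sets. The limit points of $\mathcal K_n(\Psi_n)$ are therefore the images of the members of $\mathfrak A_1$.

For a kernel $K$, choose $\mathbb I$ with the support of $K$ in its interior. Put $\kappa=K/|K|_2$, $\kappa_u=\kappa(\cdot-u)$ and $\Gamma(l)=\int\kappa\,dl$. By (4.1) below, $\Gamma$ is Lipschitz for $\|\cdot\|$ on right-continuous functions of bounded variation. Moreover,

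$$\Delta_n(x)=\Gamma(\zeta_n(x;\cdot)),\qquad \Gamma(\mathcal S_\eta)=[-\eta^{1/2},\eta^{1/2}],\qquad \Gamma(w_{u,1}\phi)=\langle\kappa_u,\phi\rangle.\tag{3.1}$$

### 3.2. Geometry of the limit points

**Corollary 3.1.** *The following hold almost surely.*

*(i) Under (F3), if $c\ge1$, the limit points of $\mathcal K_n$ are the sets $\mathcal S_\theta\cup\bigcup_i\mathcal O(\phi_i)$ with $\sum_i(|\phi_i|_2^2-\theta)_+\le1-\theta$.*

*(ii) If $c>0$, the only convex limit point of $\mathcal K_n$ is $\mathcal S_\theta$.*

*(iii) Under (F3), with $\mathbb I=[0,1]$,*

$$\liminf_{n\to\infty}\mathcal D(\mathcal K_n,\mathcal S_1)\ge1-\{(1+\theta)/2\}^{1/2}>0.$$

*Proof.* (i) By (1.3), the pinned orbits lie in $\mathcal S_{1-\theta}\subseteq\mathcal S_\theta$.

(ii) The map $u\mapsto w_{u,r}\phi$ is Hölder of order $1/2$ on each of $(-\infty,0)$ and $[0,\infty)$, and tends to $0$ at infinity. So $A\setminus\mathcal S_\theta$ has Hausdorff dimension at most 2 for each limit point $A$. Suppose that $A$ is convex and $l\in A\setminus\mathcal S_\theta$. For small $\eta>0$, $A\setminus\mathcal S_\theta$ then contains $(1-\eta)l+\eta\mathcal S_\theta$, which has infinite dimension. This is a contradiction.

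(iii) For $K=1_{(0,1]}$ we have $\rho=0$ and $\Delta_n^\pm\ge1-\mathcal D(\mathcal K_n,\mathcal S_1)$. Apply (1.1). □

### 3.3. Discontinuous censoring

Atoms of $G$ arise, for example, from withdrawals at scheduled times.

**Corollary 3.2.** *Let $\mathbb I=[0,1]$. Almost surely, the limit points of $\mathcal K_n(\Psi_n)$ have intersection $\mathcal S_{M\theta}$ and union $\mathcal S_{M^*}$, where*

$$M=\max_{[a,b]}\Psi,\qquad M^*=M\vee\sup_{a<t\le b}\frac{\Psi(t)r(t)}{c+1}.$$

*In particular, $\mathcal K_n$ has limit set $\mathcal S_1$ if and only if*

$$\mathbb P(Y_1=t\mid Y_1\ge t)\le c/(c+1)\quad\text{for all }t\in(a,b].$$

*Proof.* The core is a limit point of $\mathcal G_n$ and is contained in all the others. This gives the intersection.

The weighted free orbits lie in $\mathcal S_M$, and those located at a maximizer of $\Psi$ fill it. Since $w_{u,r}=w_{u,1}$ for $u\ge0$, the point $a$ adds nothing. For $t\in\mathcal P\setminus\{a\}$, the weighted pinned orbits lie in $\mathcal S_{\Psi(t)r(t)/(c+1)}$ by (1.3). They fill this ball, because $w_{u,r}\psi(s)\to r^{1/2}\int_0^s\psi$ as $u\uparrow0$. Finally, $\mathbb P(Y_1=t\mid Y_1\ge t)=1-1/r(t)$. □

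### 3.4. Simultaneous and repeated large errors

**Corollary 3.3.** *Assume (F3).*

*(i) Let $I_1,\dots,I_m$ be disjoint nondegenerate closed subintervals of $[a,b]$. Almost surely, the limit points of $(\sup_{I_j}|\Delta_n|)_{j\le m}$ are the vectors with all $p_j\ge\theta^{1/2}$ and $\sum_jp_j^2\le1+(m-1)\theta$.*

*(ii) Let $\theta^{1/2}<p<1$ and $\beta_p=(c+1)p^2-c$. Almost surely, $\mu_\beta\{n:\Delta_n^+>p\}$ is finite for $0<\beta<\beta_p$ and infinite for $\beta_p<\beta\le1$.*

*Proof.* (i) Take a subsequence along which the vector tends to $(p_j)$ and $\mathcal G_n\to\mathbb A(\Phi)$, with $J(\Phi)\le1$. Then $p_j$ lies between the suprema of $|\Gamma|$ over the parts of $\mathbb A(\Phi)$ above the interior of $I_j$ and above $I_j$. By (3.1), $p_j\ge\theta^{1/2}$ and $\sum_j(p_j^2-\theta)\le1-\theta$. Conversely, place the function $p_j\kappa$ at an interior point of each $I_j$.

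(ii) The largest value of $\Gamma$ on the members of $\mathfrak A_\beta$ is $\{\theta+\beta(1-\theta)\}^{1/2}$. Apply (1.4) and (1.5). □

## 4. Proofs

### 4.1. Preliminary results and notation

If $g$ and $D$ have bounded variation and $D$ is right-continuous, then

$$\Big|\int_{(x,y]}g\,dD\Big|\le C_0\big(\sup|g|+\operatorname{Var}g\big)\sup_{x\le z\le y}|D(z)-D(x)|\tag{4.1}$$

for an absolute constant $C_0$. To see this, split $g$ into monotone parts and write each as a mixture of indicators of intervals.

Put

$$q_n(x)=\frac{1-F_n(x-)}{1-H_n(x-)},\qquad q(x)=\frac{1-F(x-)}{1-H(x-)}=\frac1{1-G(x-)},\qquad \epsilon_n=\Big(\frac{\log_2n}n\Big)^{1/2}.$$

On $[0,b']$ we have $dF=q\,dH^{(1)}$ and, for large $n$, $dF_n=q_n\,dH_n^{(1)}$.

**Lemma 4.1.** *Almost surely, $\sup_{[0,b']}|q_n-q|=O(\epsilon_n)$.*

*Proof.* By Chung (1949), $H_n-H$ and $H_n^{(1)}-H^{(1)}$ are uniformly $O(\epsilon_n)$. Let $\Lambda(x)=\int_{(0,x]}(1-H(u-))^{-1}dH^{(1)}(u)$, and let $\Lambda_n$ be its empirical version. Since $H(b')<1$, (4.1) gives $\sup_{[0,b']}|\Lambda_n-\Lambda|=O(\epsilon_n)$. In the Duhamel identity [Gill (1980)]

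$$F_n(x)-F(x)=(1-F(x))\int_{(0,x]}\frac{1-F_n(u-)}{1-F(u)}\,d(\Lambda_n-\Lambda)(u),$$

the integrand has uniformly bounded variation on $[0,b']$. Hence $F_n-F=O(\epsilon_n)$ there, and the lemma follows. □

We shall use three classical results. Write $\omega(g,h)$ for the modulus of continuity of $g$.

**Fact 4.1** [Komlós, Major and Tusnády (1975)]. On an enlarged probability space, the empirical distribution functions $\mathbb U_n$ of an i.i.d. uniform sequence satisfy

$$\sup_{0\le s\le1}\Big|n(\mathbb U_n(s)-s)-\sum_{i\le n}(W_i(s)-sW_i(1))\Big|=O((\log n)^2)\quad\text{a.s.},$$

where the $W_i$ are independent Wiener processes.

**Fact 4.2** [Csörgő and Révész (1981), Chapter 1]. For a Wiener process on a fixed compact interval, $\mathbb P(\omega(W,h)\ge zh^{1/2})\le Ch^{-1}\exp(-z^2/3)$ for all $z>0$ and small $h$.

**Fact 4.3** [Schilder (1966)]. Let $\mathbf W$ be a finite vector of independent two-sided Wiener processes on $[-L,L]$. As $z\to\infty$, $(2z)^{-1/2}\mathbf W$ satisfies the large deviation principle in the sup-norm, with speed $z$. The good rate function is the *energy* $\sum_i\int_{-L}^L\dot g_i^2$, taken to be infinite unless each $g_i$ is absolutely continuous and vanishes at $0$.

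Until the end of Section 4.2, (H1) and (H2) hold. Put

$$d_n=(2nh_n\ell_n)^{1/2},\qquad v(x)=\int_{a'}^x\sigma^2(u)\,du.$$

The map $v$ is bi-Lipschitz on $[a',b']$, the sequence $d_n$ is ultimately nondecreasing, and

$$\log(1/h_n)=(\theta+o(1))\ell_n,\qquad (1-\theta)\ell_n\sim\log_2n.\tag{4.2}$$

**Lemma 4.2.** *On an enlarged space there are partial sums $S_n$ of independent Wiener processes on $[0,v(b')]$ such that, almost surely,*

$$\sup_{a\le x\le b}\ \sup_{s\in\mathbb I}\Big|\zeta_n(x;s)-\frac{S_n(v(x+h_ns))-S_n(v(x))}{d_n\sigma(x)}\Big|\to0.$$

*Proof.* Apply the quantile transformation to the variables equal to $Z_i$ if $\delta_i=1$ and to $\infty$ otherwise. This gives $H_n^{(1)}=\mathbb U_n\circ H^{(1)}$. For $x<y$ in $[a',b']$ with $y-x=O(h_n)$, write

$$n^{1/2}(\alpha_n(y)-\alpha_n(x))=n\int_{(x,y]}(q_n-q)\,dH_n^{(1)}+n\int_{(x,y]}q\,d(H_n^{(1)}-H^{(1)}).$$

The first term is uniformly $O(n\epsilon_n(h_n+\epsilon_n))$. Since $q$ is monotone and bounded, Fact 4.1 and integration by parts show that the second equals

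$$\sum_{i\le n}\int_x^yq\,d(W_i\circ H^{(1)})-(F(y)-F(x))\sum_{i\le n}W_i(1)+O((\log n)^2).$$

The middle term is $O(n\epsilon_nh_n)$. All these errors are $o(d_n)$, because $d_n\asymp n\epsilon_nh_n^{1/2}$, $h_n\to0$ and $h_n=(\log n)^{-c+o(1)}$.

Finally, $x\mapsto\int_{a'}^xq\,d(W_i\circ H^{(1)})$ is a continuous centered Gaussian process with independent increments and variance $\int_{a'}^xq^2dH^{(1)}=v(x)$. It is therefore a Wiener process evaluated at $v(x)$. □

Extend $S_n$ to $\mathbb R$ by constants. For $x\in[a,b]$ and $u\in\mathbb R$, put

$$V_{n,x}(u)=d_n^{-1}\{S_n(v(x)+h_nu)-S_n(v(x))\},\qquad \|g\|_L=\sup_{|u|\le L}|g(u)|.$$

For fixed $L$ and large $n$, $V_{n,x}$ is distributed on $[-L,L]$ as $(2\ell_n)^{-1/2}W$. These restrictions are independent at points whose $v$-values are more than $2Lh_n$ apart.

Let $\mathbb H$ be the space of locally absolutely continuous $g$ on $\mathbb R$ with $g(0)=0$ and $|g|_H^2=\int\dot g^2<\infty$.

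**Lemma 4.3.** *Almost surely, for all rational $\lambda>0$, rational $\gamma\in(0,1]$ and integers $L\ge1$, we have for all large $n$,*

$$\omega(S_n,\lambda h_n)\le3\lambda^{1/2}d_n,\tag{4.3}$$

$$\max_{n\le n'\le(1+\gamma)n}\ \sup_{a\le x\le b}\|V_{n',x}-V_{n,x}\|_L\le14(\gamma L)^{1/2}.\tag{4.4}$$

*Proof.* Fix $Q>1$, $z>0$ and deterministic integers $p_j\ge0$, and let $n_j=\lfloor Q^j\rfloor$. By Lévy's inequality and Fact 4.2, the bound

$$\max_{p_j\le p\le p_j+zn_j}\omega(S_p-S_{p_j},\lambda h_{n_j})\le2(z\lambda)^{1/2}d_{n_j}\tag{4.5}$$

fails with probability $O(h_{n_j}^{-1}\exp(-2\ell_{n_j}))=O(j^{-2})$. So it holds almost surely for large $j$. The choice $Q=z=2$, $p_j=0$ gives (4.3), by the monotonicity of $h_n$ and $d_n$.

Next take $Q=1+\gamma$, $z=4\gamma$ and $p_j=n_j$. For large $n$ and $n\le n'\le(1+\gamma)n$, (4.5) gives $\omega(S_{n'}-S_n,Lh_n)\le8(\gamma L)^{1/2}d_n$. Also $0\le h_n-h_{n'}\le\gamma h_n$ and $0\le1-d_n/d_{n'}\le\gamma$. Therefore

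$$d_n\|V_{n',x}-V_{n,x}\|_L\le\omega(S_{n'}-S_n,Lh_n)+\omega(S_n,\gamma Lh_n)+\gamma\,\omega(S_n,Lh_n),$$

and (4.4) follows from (4.3). □

### 4.2. Proofs of Theorems 1.2 and 1.1

Let $0<\beta\le1$, let $m\ge0$ and $L\ge1$ be integers, let $T\subseteq\mathcal P$ be finite and nonvoid, and let $\varepsilon>0$ be rational. The *exceptional set* $E_\beta(m,T,L,\varepsilon)$ consists of those $n$ for which some $x_1,\dots,x_m\in[a,b]$ have both of the following properties:

- the $m+\#T$ numbers $v(x_i)$ and $v(t)$, $t\in T$, are more than $3Lh_n$ apart;
- the vector $((V_{n,x_i})_{i\le m},(V_{n,t})_{t\in T})$, restricted to $[-L,L]$, is at sup-distance at least $\varepsilon$ from the vectors of energy at most $m\theta+\beta(1-\theta)$.

**Lemma 4.4.** *Almost surely, for all values of the parameters, $\mu_\beta(E_\beta(m,T,L,\varepsilon))<\infty$, and $E_1(m,T,L,\varepsilon)$ is finite.*

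*Proof.* Fix the parameters. Move each $x_i$ to the left onto a grid whose mesh in the $v$-scale is $\gamma h_n$, with $\gamma\le1$ rational. The separation remains greater than $2Lh_n$. By (4.3), for large $n$ the vector changes by at most $6\gamma^{1/2}$, which we take smaller than $\varepsilon/2$.

Thus, up to a finite set, $E_\beta$ is contained in the set $E^*$ of those $n$ for which some separated grid vector is at distance at least $\varepsilon/2$ from the energy ball. There are $O(h_n^{-m})$ grid vectors. By Fact 4.3 and (4.2), for some $\eta>0$ and all large $n$,

$$\mathbb P(n\in E^*)\le O(h_n^{-m})\exp\{-(m\theta+\beta(1-\theta)+2\eta)\ell_n\}\le(\log n)^{-\beta-\eta}.$$

Hence $\mathbb E\mu_\beta(E^*)<\infty$. This proves the first claim simultaneously for rational $\beta$. For any other $\beta$, a sufficiently close rational $\beta'>\beta$ satisfies $E_\beta(m,T,L,\varepsilon)\subseteq E_{\beta'}(m,T,L,\varepsilon/2)$ and $\mu_\beta\le\mu_{\beta'}$.

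Finally, let $n\in E_1(m,T,L,\varepsilon)$ be large. For a small fixed $\gamma$, (4.4) and the monotonicity of $h_n$ put all integers of $[n,(1+\gamma)n]$ in $E_1(m,T,L,\varepsilon/2)$. Their $\mu_1$-mass tends to $\log(1+\gamma)$, so there are only finitely many such $n$. □

**Lemma 4.5.** *Almost surely, for every nondegenerate interval $I\subseteq[a,b]$, every $L$ and every $g\in\mathbb H$ with $|g|_H^2\le\theta$,*

$$\inf_{x\in I}\|V_{n,x}-g\|_L\to0.$$

*Proof.* By separability we may fix $I$, $L$ and $g$, with $|g|_H^2<\theta$ if $\theta>0$, and $g=0$ otherwise. Fix $\varepsilon>0$. The interval $I$ provides $N_n\asymp1/h_n$ independent copies of $V_{n,x}$ on $[-L,L]$. Let $p_n=\mathbb P(\|V_{n,x}-g\|_L<\varepsilon)$.

If $\theta>0$, Fact 4.3 gives $N_np_n\ge(\log n)^\eta$ for some $\eta>0$. If $\theta=0$, it gives $1-p_n\le(\log n)^{-\eta}$, and $N_n\to\infty$. In both cases $(1-p_n)^{N_n}\le(\log n)^{-2}$ for large $n$.

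The set of $n$ at which the infimum is at least $\varepsilon$ thus has finite $\mu_1$-mass almost surely. By (4.4), as in the preceding proof, the infimum exceeds $2\varepsilon$ only finitely often. □

**Lemma 4.6.** *Almost surely, the following holds for all $0<\beta\le1$, $\varepsilon>0$, $m$, $L$ and finite $T\subseteq\mathcal P$. Let $I_1,\dots,I_m\subseteq[a,b]\setminus T$ be disjoint nondegenerate closed intervals, and let $g_i,g_t\in\mathbb H$ satisfy*

$$\sum_{i\le m}(|g_i|_H^2-\theta)_++\sum_{t\in T}|g_t|_H^2\le\beta(1-\theta).\tag{4.6}$$

*Then the set of $n$ for which*

$$\inf_{x\in I_i}\|V_{n,x}-g_i\|_L<\varepsilon\ \ (i\le m),\qquad \|V_{n,t}-g_t\|_L<\varepsilon\ \ (t\in T)\tag{4.7}$$

*has infinite $\mu_\beta$-mass.*

*Proof.* Multiplying the functions by a constant slightly below 1 makes (4.6) strict. By separability and the monotonicity of $\mu_\beta$ in $\beta$, it then suffices to treat fixed data with strict inequality.

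Let $Q$ be a large integer, $n_j=Q^j$ and $R=Q/(Q-1)$. Define $\widetilde V_{j,x}$ like $V_{n_j,x}$, with $S_{n_j}-S_{n_{j-1}}$ in place of $S_{n_j}$. By (4.5) with $p_j=0$ and $z=1/Q$, for large $j$,

$$\sup_x\|V_{n_j,x}-\widetilde V_{j,x}\|_L\le2(L/Q)^{1/2}<\varepsilon/3.$$

Let $A_j$ be the event (4.7) with $\widetilde V_{j,x}$ in place of $V_{n,x}$ and $\varepsilon/3$ in place of $\varepsilon$. These events are independent.

Each $I_i$ contains a number of separated points of order $1/h_{n_j}$. For large $j$, the conditions attached to different intervals and to different points of $T$ are independent. Fact 4.3, (4.2) and the inequality $1-(1-p)^N\ge\frac12\min(1,Np)$ give

$$\mathbb P(A_j)\ge\exp\Big\{-\Big(\sum_i(R|g_i|_H^2-\theta)_++R\sum_t|g_t|_H^2+o(1)\Big)\ell_{n_j}\Big\}\ge j^{-\beta}$$

for large $j$, provided $Q$ is large enough.

Thus $\sum_jj^{\beta-1}1_{A_j}$ has independent bounded nonnegative terms and infinite expectation, so it diverges almost surely. By (4.4), for a small fixed $\gamma$ and large $j$, $A_j$ implies (4.7) on all of $[n_j,(1+\gamma)n_j]$. These blocks are disjoint and have $\mu_\beta$-mass of order $j^{\beta-1}$. □

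From now on we fix a sample point at which Lemmas 4.2–4.6 hold. The rest of the argument is deterministic.

An increasing sequence $\mathbf n$ of integers is *$\beta$-regular* if it meets each of the countably many sets $E_\beta(m,T,L,\varepsilon)$ finitely often.

A *track* along $\mathbf n$ is a sequence $x_n\in[a,b]$, defined for large $n\in\mathbf n$, such that $x_n$ and $\sigma(x_n)$ converge and $V_{n,x_n}$ converges locally uniformly. The limit $g$ of $V_{n,x_n}$ is its *profile*. By (4.3) and the Arzelà–Ascoli theorem, any sequence of points is a track along some subsequence.

We call $\mathbf n$ *prepared* if each constant sequence $t\in\mathcal P$ is a track along it, and we then write $g_t$ for its profile. By diagonal extraction, every sequence has a prepared subsequence. Two sequences of points are *apart* if $|x_n-x_n'|/h_n\to\infty$. A track is *free* if it is apart from every $t\in\mathcal P$.

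Suppose that $\mathbf n$ is prepared and $\beta$-regular. Then any countable family of free tracks that are pairwise apart, with profiles $g_i$, satisfies

$$\sum_i(|g_i|_H^2-\theta)_++\sum_{t\in\mathcal P}|g_t|_H^2\le\beta(1-\theta).\tag{4.8}$$

Indeed, for any $m$ of these tracks and any finite $T$, regularity bounds the total energy on $[-L,L]$ by $m\theta+\beta(1-\theta)$. Let $L\uparrow\infty$ and $T\uparrow\mathcal P$, and apply the result to finite sets of tracks of energy greater than $\theta$.

Such a family is *complete* if every free track along a subsequence of $\mathbf n$ that is apart from all its members has a profile with $|g|_H^2\le\theta$.

We next compute the increments near a free or constant track. The function $\sigma(x_n+h_nu)$ converges locally uniformly in $u$ to a limit $\varsigma(u)$. For the constant track $t$, we have $\varsigma=\sigma(t-)\chi_{r(t)}$. For a free track, $\varsigma$ is constant. Indeed, either $\sigma$ is continuous at $\lim x_n$, or this limit is in $\mathcal P$ and the points $x_n+h_nu$, $|u|\le L$, ultimately lie on the same side of it as $x_n$.

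Put

$$\tau(u)=\int_0^u\varsigma^2,\qquad \phi(u)=\varsigma(u)\dot g(\tau(u)).\tag{4.9}$$

The map $g\mapsto\phi$ is an isometry of $\mathbb H$ onto $L^2(\mathbb R)$. Also, $(v(x_n+h_nu)-v(x_n))/h_n\to\tau(u)$ locally uniformly. By Lemma 4.2,

$$\zeta_n(x_n+h_nu;s)\to\frac{g(\tau(u+s))-g(\tau(u))}{\varsigma(u)}=w_{u,r}\phi(s),\tag{4.10}$$

uniformly for $s\in\mathbb I$ and bounded admissible $u$. For a free track, $r=1$ and every $u$ is admissible. For the constant track $t$, $r=r(t)$ and the admissible $u$ are those of $U_t$. In both cases, these are exactly the $u$ for which $x_n+h_nu\in[a,b]$ ultimately.

**Lemma 4.7.** *(i) Every $\beta$-regular sequence has a prepared subsequence carrying a complete family.*

*(ii) Let $\mathbf n$ be $\beta$-regular and prepared, and let it carry a complete family. Form $\Phi$ from the limiting positions of its members and the transforms (4.9) of the profiles $g_i$ and $g_t$. Then $J(\Phi)\le\beta$ and $\mathcal D(\mathcal G_n,\mathbb A(\Phi))\to0$ along $\mathbf n$.*

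*Proof.* (i) Start with a prepared subsequence $\mathbf n_0$. Suppose that $i$ tracks have been chosen along $\mathbf n_i$. Let $\eta_i$ be the supremum of $(|g|_H^2-\theta)_+$ over the free tracks along subsequences of $\mathbf n_i$ that are apart from those chosen. It is finite by (4.8).

If $\eta_i=0$, stop. Otherwise choose such a track, along some $\mathbf n_{i+1}\subseteq\mathbf n_i$, with $|g|_H^2-\theta\ge\eta_i/2$. If the procedure never stops, (4.8) gives $\eta_i\to0$, and we pass to a diagonal subsequence. Any further free track apart from all those chosen has $(|g|_H^2-\theta)_+\le\eta_i$ for every $i$. The family is therefore complete.

(ii) The bound on the cost is (4.8). Write $A=\mathbb A(\Phi)$.

We first show that each point of $A$ is approached by $\mathcal G_n$. For the orbits this follows from (4.10). Let $x\in[a,b]\setminus\mathcal P$ and $l\in\mathcal S_\theta$. Let $g$ correspond to $\dot l\,1_{\mathbb I}$ under (4.9), with $\varsigma=\sigma(x)$. Lemma 4.5 supplies a track tending to $x$ with profile $g$, and this track is free. By (4.10) at $u=0$, $(x,l)$ is approached by $\mathcal G_n$. Such points are dense in the core. As $A$ is compact, $\sup_{y\in A}\operatorname{dist}(y,\mathcal G_n)\to0$.

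Conversely, suppose that $(y_n,\zeta_n(y_n;\cdot))\in\mathcal G_n$ stays at distance at least $\varepsilon$ from $A$ along a subsequence. If $y_n$ is not apart from some member of the family, or from some $t\in\mathcal P$, then $y_n=x_n+h_nu_n$ for that track, with $u_n$ bounded and admissible along a further subsequence. This contradicts (4.10). Otherwise a further subsequence of $y_n$ is a free track apart from all members. Its profile has $|g|_H^2\le\theta$ by completeness. Then (4.10) gives a limit in the core, again a contradiction. □

**Proof of Theorem 1.2.** Enumerate the exceptional sets for a given $\beta$. Let $E^{(1)},E^{(2)},\dots$ be sets of infinite $\mu_\beta$-mass. By Lemma 4.4 we can choose increasing $n_j\in E^{(j)}$ outside the first $j$ exceptional sets. This sequence is $\beta$-regular. By Lemma 4.7, $\mathcal G_n$ tends to a member of $\mathfrak A_\beta$ along a subsequence of it.

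Taking each $E^{(j)}$ to be the set in (1.4) proves (1.4) by contradiction. Taking $E^{(j)}=\{n:\mathcal D(\mathcal G_n,A)<1/j\}$ shows that (1.5) implies $A\in\mathfrak A_\beta$. Every increasing sequence is 1-regular, so $\{\mathcal G_n\}$ is relatively compact with all limit points in $\mathfrak A_1$.

It remains to prove (1.5) for $A=\mathbb A(\Phi)$ with $J(\Phi)\le\beta$, which also completes (i). Property (1.5) is preserved under Hausdorff limits of $A$. If $J(\Phi)=0$, then $A$ is the core, which is a limit of sets of small positive cost, obtained by taking $\psi_a$ small. We may thus assume $J(\Phi)>0$. Since $\mu_\beta$ increases with $\beta$, we may further assume that

$$J(\Phi)=\beta.\tag{4.11}$$

Suppose that $E=\{n:\mathcal D(\mathcal G_n,A)<\varepsilon\}$ has finite $\mu_\beta$-mass. Let $g_t$ correspond to $\psi_t$ under (4.9). Let $g_i$ correspond to $\phi_i$, with $\varsigma=\sigma(x_i)$ if $x_i<b$ and $\varsigma=\sigma(b-)$ if $x_i=b$.

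Take finite sets $T_j\uparrow\mathcal P$. For the indices $i\le j$ of the configuration, choose disjoint nondegenerate closed intervals $I_{i,j}\subseteq[a,b]\setminus T_j$. Take $I_{i,j}$ inside $(x_i,x_i+1/j)$ if $x_i<b$, and inside $(b-1/j,b)$ otherwise.

By Lemmas 4.4 and 4.6 we can choose increasing $n_j$ with the following properties:

- $n_j$ is outside $E$ and outside the first $j$ exceptional sets;
- (4.7) holds at $n_j$ for the intervals $I_{i,j}$, with $T=T_j$, $L=j$ and tolerance $1/j$;
- these intervals and the points of $T_j$ are at mutual distances at least $jh_{n_j}$.

The sequence $(n_j)$ is $\beta$-regular and prepared, with profiles $g_t$. The points supplied by (4.7) form free tracks, pairwise apart, with limiting positions $x_i$ and profiles $g_i$.

By (4.11), equality holds in (4.8). No further free track apart from these can therefore have energy greater than $\theta$, and the family is complete. Lemma 4.7(ii) gives $\mathcal G_{n_j}\to A$, which contradicts $n_j\notin E$. □

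**Proof of Theorem 1.1.** By Theorem 1.2 and (3.1), the limit points of $(\Delta_n^+,\Delta_n^-)$ are the pairs $(p,q)$ of maxima of $\Gamma$ and $-\Gamma$ on the sets $\mathbb A(\Phi)$ with $J(\Phi)\le1$. Here $\mathcal P=\{a,b\}$ and $r=1$, so $p,q\in[\theta^{1/2},1]$. The core gives $p=q=\theta^{1/2}$, which proves the first half of (1.1). We claim that

$$p^2+q^2\le1+\theta\vee\rho.\tag{4.12}$$

This is clear if $p$ or $q$ equals $\theta^{1/2}$. Otherwise both maxima are attained on orbits. If the orbits are different, the cost bound gives $(p^2-\theta)+(q^2-\theta)\le1-\theta$. If they coincide, then $p=\langle\kappa_u,\phi\rangle$ and $q=-\langle\kappa_{u'},\phi\rangle$ with $|\phi|_2\le1$. In that case

$$p^2+q^2\le|p\kappa_u-q\kappa_{u'}|_2\le(p^2+q^2+2\rho pq)^{1/2}\le\{(1+\rho)(p^2+q^2)\}^{1/2}.$$

This proves (4.12), and hence the upper bound in (1.1).

Suppose $\rho\le\theta$, and let $(p,q)$ belong to (1.2). The two functions $p\kappa$ and $-q\kappa$ have total cost at most 1. On their orbits, $\Gamma$ has ranges $[-\rho p,p]$ and $[-q,\rho q]$. Since $\rho p$ and $\rho q$ are at most $\theta^{1/2}$, the resulting pair is exactly $(p,q)$.

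Suppose $\rho>\theta$, and choose $u$ with $\langle\kappa,\kappa_u\rangle=-\rho$. The function $\phi=(\kappa-\kappa_u)/\{2(1+\rho)\}^{1/2}$ has norm 1 and gives $p,q\ge\{(1+\rho)/2\}^{1/2}$. So the upper bound is attained in both cases. □

### 4.3. Proof of Theorem 2.1

Assume (H3), (H4) and (F3). Then $\nu_n=n^{o(1)}$ and $nh_n=n^{-1/k+o(1)}$. Moreover, $\log h_n$ and $\log\nu_n$ are Lipschitz functions of $\log n$. We use this regularity to compare series over all $n$ with series over blocks.

An *$h$-cluster* is an ordered tuple $\iota=(i_0,\dots,i_k)$ of indices of uncensored observations such that

$$Z_{i_0}\in[a,b],\qquad Z_{i_0}<\dots<Z_{i_k}<Z_{i_0}+h.$$

Its *type* is $(Z_{i_0},((Z_{i_j}-Z_{i_0})/h)_{1\le j\le k})\in\Sigma$. Let $N(n,h;D)$ count the $h$-clusters among the first $n$ observations with type in $D$. Put $N_n(D)=N(n,h_n;D)$, and let $C_n$ be the set of types counted by $N_n(\Sigma)$. The density $f(1-G)$ of $H^{(1)}$ is continuous and positive on $[a',b']$. Hence, as $n\to\infty$ and $h\to0$,

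$$\mathbb EN(n,h;D)=(1+o(1))n^{k+1}h^k\Pi(D),\qquad\text{and}\qquad \mathbb EN_n(\Sigma)=e_n.\tag{4.13}$$

**Fact 4.4** [DE, Theorem 2.3(iii)]. Let $I\subseteq[a,b]$ be a nondegenerate closed interval and $\varepsilon>0$. Almost surely for large $n$, each element of $\mathbb L_k$ is within Lévy distance $\varepsilon$ of $\eta_n(x;\cdot)$ for some $x\in I$.

**Fact 4.5** [Arratia, Goldstein and Gordon (1989), Theorem 2]. Consider finitely many indicators $\xi_i$, each independent of the family of those outside a neighborhood $\mathcal B_i\ni i$. Their joint law is within total variation distance $4(b_1+b_2)$ of that of independent Poisson variables with the same means, where

$$b_1=\sum_i\sum_{j\in\mathcal B_i}\mathbb E\xi_i\,\mathbb E\xi_j,\qquad b_2=\sum_i\sum_{j\in\mathcal B_i\setminus\{i\}}\mathbb E\xi_i\xi_j.$$

**Lemma 4.8.** *Fix $m$ and consider at most $2n$ observations. To each tuple $\iota$ assign disjoint Borel sets $D_{\iota,1},\dots,D_{\iota,m}\subseteq\Sigma$. For each $i\le m$, count the $\iota$ that are $h_n$-clusters with type in $D_{\iota,i}$. For large $n$, uniformly in these choices, the $m$ counts are within total variation distance $n^{-1/(2k)}$ of independent Poisson variables with the same means.*

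*Proof.* Apply Fact 4.5 to the indicators indexed by $(\iota,i)$, with tuples that share an index as neighbors. Each indicator has mean $O(h_n^k)$, so $b_1=O(\nu_n^2/n)$.

Distinct indicators based on the same set of indices are mutually exclusive. For $1\le j\le k$, there are $O(n^{k+1+j})$ neighboring pairs involving $k+1+j$ indices, each with joint probability $O(h_n^{k+j})$. So $b_2=O(\nu_nnh_n)=n^{-1/k+o(1)}$. □

**Lemma 4.9.** *Almost surely, $\mathcal D(\mathcal G_n^{es},\mathbb A^{es}(C_n))\to0$.*

*Proof.* For $n=2^j$, consider the uncensored values among the first $2n$ observations. The probability that $k+2$ of them lie in a subinterval of $[a',b']$ of length $h_n$ is $O(\nu_nnh_n)$. So is the probability that $k+1$ of them lie within $h_n$ of $a$, or within $h_n$ of $b$. These bounds are summable in $j$.

Hence, for all large $n$, a window $(x,x+h_n]$ with $x\in[a,b]$ contains either at most $k$ uncensored values or exactly the $k+1$ values of a cluster. A cluster of type $(y,\mathbf s)$ lies in the windows with $x=y-uh_n$, $0<u\le1-s_k$, and all these $x$ belong to $[a,b]$.

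By Lemma 4.1 and (F3), the jumps of $\eta_n(x;\cdot)$ tend uniformly to 1. Fact 4.4, applied to the intervals with rational endpoints, shows that all of $[a,b]\times\mathbb L_k$ is approached. □

**Proof of Theorem 2.1.** The closed subsets of $\Sigma$, with $\emptyset$ as an isolated point, form a compact metric space. The map $C\mapsto\mathbb A^{es}(C)$ is continuous and injective on it. By Lemma 4.9, it suffices to find the limit points of $C_n$.

We first rewrite (2.1). This series diverges unless $\nu_n\to\infty$. When $\nu_n\to\infty$, start from a large integer and define $t_{j+1}=\lceil t_j(1+1/\nu_{t_j})\rceil$. An interval $[n,2n]$ contains $O(\nu_n)$ of these points. The integral defining $e_n$, as a function of the bandwidth $h$, has logarithmic derivative $O(1/h)$. Therefore

$$\mathbb EN(n,h_{n'};\Sigma)=e_{t_j}+O(1)\quad\text{for }n,n'\in[t_j,t_{j+1}].\tag{4.14}$$

In particular, (2.1) is then equivalent to $\sum_j\exp(-e_{t_j})=\infty$.

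*Necessity.* Suppose $m^*<\infty$. For $2^j\le n\le2^{j+1}$, we have $\#C_n\le N(2^{j+1},h_{2^j};\Sigma)$. By Lemma 4.8, the right side exceeds $m^*$ with probability $O(\nu_{2^j}^{m^*+1}+2^{-j/(2k)})$, which is summable. Every limit point thus has at most $m^*$ elements.

Next let $D\subseteq\Sigma\cap\{s_k<1\}$ be compact, with $\Pi(D)>\lambda>\lambda^*$. Put $n_j=\lfloor(1+\gamma)^j\rfloor$. For small $\gamma$ and large $j$, (4.13) gives $\mathbb EN_{n_j}(D)\ge\lambda\nu_n$ for all $n\in[n_j,n_{j+1}]$. By Lemma 4.8, $\sum_j\mathbb P(N_{n_j}(D)=0)<\infty$.

For small $\gamma$, a cluster counted by $N_{n_j}(D)$ remains an $h_n$-cluster throughout this block, with type within $O(\gamma)$ of $D$. Letting $\gamma\downarrow0$, we see that almost surely every limit point meets $D$. Apply this to the countably many such $D$ that are finite unions of closed rational boxes intersected with $\Sigma$. Inner regularity gives $\Pi(\Sigma\setminus C)\le\lambda^*$ for every limit point $C$.

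Finally, suppose that the series in (2.1) converges. If $C_n=\emptyset$ for some $n\in[t_j,t_{j+1}]$, then $N(t_j,h_{t_{j+1}};\Sigma)=0$. By (4.14) and Lemma 4.8, this has probability $O(\exp(-e_{t_j})+t_j^{-1/(2k)})$, which is summable. So $\emptyset$ is not a limit point.

*Sufficiency.* By separability it is enough to treat one set $C$ satisfying the conditions of the theorem, and one $\varepsilon>0$. Partition $\Sigma$ into finitely many Borel cells of positive measure and diameter less than $\varepsilon$. Let $O_1,\dots,O_m$ be the cells that meet $C$, and let $D$ be the union of the others. On the event

$$\mathcal E_n=\{N_n(D)=0,\ N_n(O_i)\ge1\text{ for all }i\le m\},$$

the set $C_n$ is within $\varepsilon$ of $C$. By the Hewitt–Savage law, it suffices to show that $\mathbb P(\mathcal E_n\text{ i.o.})>0$. Since $\nu_{n+1}/\nu_n\to1$, one of the following three cases occurs.

*Case 1: $\nu_n$ has a limit point in $(0,\infty)$.* Lemma 4.8 and (4.13) give $\limsup\mathbb P(\mathcal E_n)>0$, which suffices.

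*Case 2: $\nu_n\to0$.* If $m=0$, then $\mathbb P(\mathcal E_n)\to1$. Otherwise $1\le m\le m^*$, so $\sum_j\nu_{2^j}^m=\infty$. Let $A_j$ be the event that the observations with indices in $(2^{j-1},2^j]$ contain an $h_{2^j}$-cluster with type in each $O_i$. Let $A_j'=\{N_{2^j}(\Sigma)>m\}$.

The $A_j$ are independent. By Lemma 4.8, $\mathbb P(A_j)\asymp\nu_{2^j}^m$ and $\mathbb P(A_j')=o(\mathbb P(A_j))$. By the inequalities of Chebyshev and Markov,

$$\sum_{j\le N}(1_{A_j}-1_{A_j'})\Big/\sum_{j\le N}\mathbb P(A_j)\to1\quad\text{in probability}.$$

Hence $A_j\setminus A_j'$ occurs infinitely often, and this event is contained in $\mathcal E_{2^j}$.

*Case 3: $\nu_n\to\infty$.* If $C\ne\emptyset$, replace it by its closed $\varepsilon$-neighborhood before defining $D$ and the $O_i$. If $D=\emptyset$, then $\mathbb P(\mathcal E_n)\to1$. We may thus assume $\Pi(D)>0$. For nonvoid $C$, the enlargement ensures that $\Pi(D)<\lambda^*$, because $\Sigma$ is connected and $\Pi$ has full support.

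Put $\bar e_n=\mathbb EN_n(D)\sim\Pi(D)\nu_n$. If $C\ne\emptyset$, let $\mathcal N$ contain one minimizer of $\nu_n$ from each block $[2^j,2^{j+1})$. If $C=\emptyset$, let $\mathcal N=\{t_j\}$. In both cases,

$$\sum_{n\in\mathcal N}\exp(-\bar e_n)=\infty,\qquad \#(\mathcal N\cap[n,2n])=O(\bar e_n).$$

Delete from $\mathcal N$ the $n$ with $\bar e_n>3\log_2n$. They contribute $O(j^{-2})$ to the series in the $j$th dyadic block, so it still diverges. By Lemma 4.8, $\mathbb P(\mathcal E_n)\sim\exp(-\bar e_n)$ along $\mathcal N$. We bound $\mathbb P(\mathcal E_n\cap\mathcal E_{n'})$ for large $n<n'$ in $\mathcal N$.

Suppose first that $2^dn\le n'<2^{d+1}n$ with $d\ge1$. On $\mathcal E_{n'}$, the observations with indices in $(n,n']$ contain no $h_{n'}$-cluster with type in $D$. This property is independent of $\mathcal E_n$. It concerns a proportion

$$\pi\ge\max\{1-(k+1)2^{-d},\,2^{-k-2}\}$$

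of all tuples. Thus Lemma 4.8 gives

$$\mathbb P(\mathcal E_n\cap\mathcal E_{n'})\le2\,\mathbb P(\mathcal E_n)\exp(-\pi\bar e_{n'}).$$

If $\bar e_{n'}\le2^d$, this is $O(\mathbb P(\mathcal E_n)\mathbb P(\mathcal E_{n'}))$. For the other $n'$ in the same range, let $y>2^d$ be the least value of $\bar e_{n'}$. There are $O(y)$ such $n'$, so their total contribution is

$$O\big(y\exp(-2^{-k-2}y)\big)\,\mathbb P(\mathcal E_n)=O(2^{-d})\,\mathbb P(\mathcal E_n).$$

Suppose next that $n<n'<2n$. If $C\ne\emptyset$, there is at most one such $n'$. If $C=\emptyset$, write $n=t_i$ and $n'=t_j$. On $\mathcal E_n\cap\mathcal E_{n'}$, no tuple from $\{1,\dots,n\}$ is an $h_n$-cluster, and no other tuple from $\{1,\dots,n'\}$ is an $h_{n'}$-cluster. By Lemma 4.8, with sets depending on the tuple,

$$\mathbb P(\mathcal E_n\cap\mathcal E_{n'})\le\exp\{-e_n-(1-n/n')e_{n'}\}+n^{-1/(2k)}.$$

The definition of the grid gives $(1-n/n')e_{n'}\ge c_1(j-i)$ for a constant $c_1>0$. So in either case the sum over $n<n'<2n$ is $O(\mathbb P(\mathcal E_n))$.

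With $s_N=\sum_{n\in\mathcal N,\,n\le N}\mathbb P(\mathcal E_n)\to\infty$, we have shown that

$$\sum_{n,n'\in\mathcal N,\ n,n'\le N}\mathbb P(\mathcal E_n\cap\mathcal E_{n'})=O(s_N^2).$$

By Kochen and Stone (1964), $\mathbb P(\mathcal E_n\text{ i.o.})$ is at least the upper limit of $s_N^2$ divided by this double sum. It is therefore positive. □

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17** 9–25.

Berthet, P. (2005). Inner rates of coverage of Strassen type sets by increments of the uniform empirical and quantile processes. *Stochastic Process. Appl.* **115** 493–537.

Book, S. A. and Shore, T. R. (1978). On large intervals in the Csörgő–Révész theorem on increments of a Wiener process. *Z. Wahrsch. Verw. Gebiete* **46** 1–11.

Bouzebda, S. and Nessigha, N. (2026). Strong approximations and functional limit laws for the empirical and quantile processes of uniform non-overlapping $k$-spacings. arXiv:0807.3868, revised version.

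Chung, K. L. (1949). An estimate concerning the Kolmogoroff limit distribution. *Trans. Amer. Math. Soc.* **67** 36–50.

Csörgő, M. and Révész, P. (1981). *Strong Approximations in Probability and Statistics.* Academic Press, New York.

Davis, R. A., Mulrow, E. and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Adv. in Appl. Probab.* **20** 573–599.

Deheuvels, P. (1992). Functional laws of the iterated logarithm for large increments of empirical and quantile processes. *Stochastic Process. Appl.* **43** 133–163.

Deheuvels, P. (1996). Functional laws of the iterated logarithm for small increments of empirical processes. *Statist. Neerlandica* **50** 261–280.

Deheuvels, P. and Einmahl, J. H. J. (2000). Functional limit laws for the increments of Kaplan–Meier product-limit processes and applications. *Ann. Probab.* **28** 1301–1335.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

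Devroye, L. (1982). Upper and lower class sequences for minimal uniform spacings. *Z. Wahrsch. Verw. Gebiete* **61** 237–254.

Gérard, P. (1998). Description du défaut de compacité de l'injection de Sobolev. *ESAIM Control Optim. Calc. Var.* **3** 213–233.

Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Math. Centrum, Amsterdam.

Klass, M. J. (1985). The Robbins–Siegmund series criterion for partial maxima. *Ann. Probab.* **13** 1369–1370.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

*A large deviations principle for sample clouds* (2026). Preprint, arXiv:2612.36001.

Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **1** 109–145.

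Mason, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.

Mori, T. and Oodaira, H. (1976). A functional law of the iterated logarithm for sample sequences. *Yokohama Math. J.* **24** 35–49.

Mukherjee, C. and Varadhan, S. R. S. (2016). Brownian occupation measures, compactness and large deviations. *Ann. Probab.* **44** 3934–3964.

Révész, P. (1979). A generalization of Strassen's functional law of iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **50** 257–264.

Schilder, M. (1966). Some asymptotic formulas for Wiener integrals. *Trans. Amer. Math. Soc.* **125** 63–85.

Varron, D. (2012). Some new almost sure results on the functional increments of the uniform empirical process. arXiv:1201.5516.
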